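# Teamwork with Slow Reports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csóka's teamwork mechanism lets each player secure an expected utility whatever the others do, and these guarantees add up to the efficient total. It needs every chance event to be reported before anybody else can react to it. We ask how much can be guaranteed if each event is exposed to the others during a time window before its report.

For risk-neutral players whose finite capability trees interact through their final results, we determine the optimum over all mechanisms without subsidy, and we construct a budget-balanced mechanism attaining it. For projects driven by finite-state jump processes, we find the limit as the windows shrink. The loss vanishes from every starting state and time exactly when the agents' jumps are complements under an efficient policy. If every task must succeed and every mishap is fatal, the optimum has a closed form in terms of Shearer's polynomial from the Lovász Local Lemma, with a sharp threshold at a risk of $1/e$ per window.

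## 1 Introduction

Suppose that several contractors work on one site, and one of them has a breakdown. The others see it at once, but the report reaches the owner an hour later. Should this hour matter to the contracts?

In *Efficient Teamwork* [4], each agent has a capability tree of hidden decisions and chance events, and the principal places a fair bet with him on each of his chance events. This gives two guarantees. A truthful agent has expected utility 0, whatever the others do. The principal secures the efficient total utility $V$, even against a devil who controls all agents. The quasi-dominant equilibrium of [4] is derived from these two facts.

The first guarantee relies on instant reports. If the others learn an outcome before the bet on it is fixed, they can steer the stake by their own reports, and the bet is no longer fair.

We give each chance event a *window*, from the moment when others may know it to the moment when it can be reported. We study $G$, the largest sum of guarantees that any mechanism can provide. Apart from the windows, we use the model of [4, Section 2]: finite trees, risk neutrality, unlimited liability, and a principal who values the final results. We obtain three answers.

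1. **The optimal contract.** Each bet is fixed when its window opens, and afterwards it changes only by fair lotteries. No mechanism does better, and $G$ is given by a backward recursion (Theorem 3).
2. **Short windows.** For finite-state jump processes, $G$ converges as the windows shrink, but its limit can be below that of $V$. A complementarity condition decides whether the limits agree everywhere (Theorem 5). For instance, $n$ identical agents searching for one good guarantee, in the limit, only as much as one of them.
3. **Fatal risks.** If every task is needed and every mishap is fatal, then $G$ has an explicit formula, with arbitrary hidden decisions (Theorem 6). When the risk within a window exceeds $1/e$, the guarantee can be zero however valuable the project is (Corollary 7).

## 2 Example

Agents $A$, $B$ and $C$ fail independently, each with probability $1/4$. The principal gets 64 if all three succeed, and 0 otherwise. There are no costs, so $V=27$. The windows are
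$$A:[0,2],\qquad B:[1,4],\qquad C:[3,5].$$

A bet can be described as a fine for failure, together with a premium of one quarter of the fine. The mechanism of [4] uses the fines 36, 48 and 64. It places each bet only if no failure has been reported earlier. The principal then gets 27 in every case.

However, $B$ reports after the outcome of $C$ is exposed. Suppose that $A$ reports success, and $B$ reports success exactly when $C$ has failed. Then $C$ has a bet only when he loses it, and his expected utility is $\frac14(16-64)=-12$.

## 3 The mechanism via the example

Use the fine 48 for $A$ and 64 for $B$. Use the fine 64 for $C$, unless $A$ has reported failure, in which case $C$ has no bet. Each bet is now fixed before its outcome is exposed, so each agent is guaranteed 0.

With no failure, the principal gets $64-12-16-16=20$. She also gets 20 with exactly one failure, and she gets more with several.

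To see why 20 is optimal, consider the following law of the reports. Agents $A$ and $C$ fail independently. Agent $B$ still fails with probability $1/4$, but only when both others succeed. The project then succeeds with probability $9/16-1/4=5/16$, so it is worth 20.

This law can be produced around any one truthful agent. Around $A$ or $B$, both other agents see his outcome in time. Around $C$, the report of $A$ is drawn independently, and $B$ adapts to both. All guarantees must therefore be paid out of the same 20.

## 4 Related literature and results

**Problem 0.** *Instant reports.* Athey and Segal [1] implement efficiency with a balanced budget in perfect Bayesian equilibrium. Guarantees adding up to $V$ are obtained in [4, 5, 7]. These results allow the players to know each other's past, but they require each new event to be independent of the others' information until it is reported. The survey [6] states that the general tendering mechanism accommodates limited departures from this assumption. We know of no earlier computation of what can then be guaranteed.

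**Problem A.** *Deviations that cannot be attributed.* In partnerships, budget balance conflicts with incentives when deviations by different players look alike; see Legros and Matsushima [9] and Rahman and Obara [13]. Our upper bound is a dynamic argument of this kind.

**Problem B.** *Games with a hidden state.* Our recursion splits beliefs as in Aumann and Maschler [2]. Passing from beliefs to stakes by convex conjugation follows the idea of De Meyer's dual game [8].

**Problem C.** *Events with limited dependence.* Shearer [16] found the least probability of avoiding all of a family of events with a given dependency graph; see also [15, 17]. Pegden [12] showed that a one-sided local lemma attains this bound on chordal graphs, which include overlap graphs of intervals. The critical probability for equal sliding windows is due to Liggett, Schonmann and Stacey [10].

Thus the polynomial and the constant $1/e$ below are known in probability, and we borrow the usual ratio induction for them. Our contribution here is that they give the exact value of a contracting problem with hidden, adaptive decisions.

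## 5 Definitions, the model and the goal

### 5.1 Capability trees with windows

There is a principal $0$, and there are agents $1,\dots,n$. Agent $i$ has a finite rooted tree $\theta_i$. Each leaf has a cost and a contractible result. Each internal node is one of the following.

- A **decision node** $d$ has a time $t_d$, when the agent chooses a child.
- A **chance node** $k$ has a distribution $\mu_k$ with full support on its children, and a **window** $[o_k,t_k]$.

If the agent is at $k$, its outcome is drawn at the opening $o_k$, independently of the past. His messages and decisions can depend on it only from the closing $t_k$. This describes both a slow report and an event that others notice before he does.

Decisions, openings and closings are called **steps**. Along each path, the steps of a node precede those of its children, so an agent has at most one open window. All steps are ordered by time, with a fixed tie-breaking rule that respects the trees. Inequalities between times refer to this order.

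The principal has a valuation $v$ of the vector of results. With payments $y_i$, the utilities are $u_0=v+y_0$ and $u_i=y_i-\text{cost}_i$. Put
$$W=v-\sum_i\text{cost}_i .$$
Let $V(\theta)$ be the largest value of $\mathsf E W$ when every decision may depend on the outcomes of all closed windows.

### 5.2 The goal

A **mechanism** is a finite communication protocol between the players and a committed planner, who may randomize. It ends with bounded payments, which depend on the messages, the planner's random choices and the results, and which satisfy $\sum_{i=0}^n y_i\le0$. Burning money is allowed, and the mechanism may depend on $\theta$.

A **devil against $i$** controls all other players. He may send any messages and deliver any results in their names, as in the principal–devil game of [4]. He may randomize, and he sees everything that has happened, including the outcome in an open window of $i$.

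A strategy of $i$ uses his own history and the messages he receives. It **guarantees** $g_i$ if $\mathsf E u_i\ge g_i$ against every devil. Our goal is to find
$$G(\theta)=\sup\sum_{i=0}^n g_i,$$
where the supremum is over all mechanisms and strategies. In any Nash equilibrium, each player gets at least his guarantee, whatever leaks within the windows.

## 6 The mechanism

### 6.1 The coupling game

We define a zero-sum game with perfect information. The *team* maximizes $\mathsf E W$, and *nature* minimizes it. A position consists of a history $h$ of steps and a vector $q=(q_k)$ of **beliefs**, one distribution for each open window. Its value $U(h,q)$ is defined backwards. At the end, $U=W$.

- At a **decision**, the team chooses a child $a$:
$$U(h,q)=\max_a U(h_a,q).$$
- At the **opening** of $k$, the belief $\mu_k$ is added:
$$U(h,q)=U\big(h',(q,\mu_k)\big).$$
- At the **closing** of $k$, the outcome $x$ is drawn from $q_k$. Nature chooses in advance the new beliefs $q^x$ about the other open windows, preserving their mean:
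$$U(h,q)=\min\Big\{\sum_x q_k(x)\,U(h_x,q^x)\ :\ \sum_x q_k(x)\,q^x=q_{-k}\Big\}.\tag{1}$$

Let $U(\theta)$ be the value of the initial position.

**Lemma 1.**

*(a) Each $U(h,\cdot)$ is the maximum of finitely many affine functions.*

*(b) Under any strategies, conditionally on the play up to the opening of $k$, the outcome of $k$ has law $\mu_k$.*

*(c) The value does not change if nature may also, between steps, replace $q$ by a random vector with conditional mean $q$.*

*Proof.* For (a), use backward induction. Only closings need an argument. Substitute $z^x=q_k(x)q^x$ in (1). Each term of the objective becomes a maximum of finitely many linear functions of $(q_k(x),z^x)$. The constraints say that every component of $z^x$ is a nonnegative vector of total mass $q_k(x)$, and that $\sum_xz^x=q_{-k}$. This is a bounded linear program with $q$ on the right-hand side. It is feasible, by the choice $q^x=q_{-k}$. Hence its value has the stated form.

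For (b), the belief $q_k$ is a martingale starting at $\mu_k$, and the outcome is drawn from its final value.

For (c), optimal decisions still make $U$ a submartingale, by (a) and Jensen's inequality. ∎

### 6.2 The stakes

A **stake** on $k$ is a real vector $w_k$ indexed by its outcomes. The agent receives $w_k(x)$ if he reports $x$. For stakes $w$ on all open windows, put
$$\langle q,w\rangle=\sum_k\sum_xq_k(x)w_k(x),\qquad J(h,w)=\min_q\big[U(h,q)-\langle q,w\rangle\big].$$
This will be the amount that the principal secures while these stakes are outstanding.

**Lemma 2.**

*(a) At the opening of $k$, there is a stake $w_k$ with $\langle\mu_k,w_k\rangle=0$ and $J(h',(w,w_k))=J(h,w)$.*

*(b) At the closing of $k$, every outcome $x$ satisfies $J(h_x,w_{-k})-w_k(x)\ge J(h,w)$.*

*(c) At a decision, there are a distribution $\sigma$ on the children and stakes $w^a$ such that*
$$\sum_a\sigma_aw^a=w,\qquad \sum_a\sigma_aJ(h_a,w^a)=J(h,w).$$

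*Proof.* (a) The function
$$\psi(q_k)=\min_q\big[U(h',(q,q_k))-\langle q,w\rangle\big]$$
is convex, and $\psi(\mu_k)=J(h,w)$. Since $\mu_k$ has full support, $\psi$ has a subgradient $w_k$ there. Subtract a constant from its entries so that $\langle\mu_k,w_k\rangle=0$. Then $\psi(q_k)-\langle q_k,w_k\rangle$ is minimized at $\mu_k$, with value $J(h,w)$.

(b) In the minimum defining $J(h,w)$, restrict $q_k$ to the point mass at $x$. The constraint in (1) then forces $q^x=q_{-k}$. So the restricted minimum is $J(h_x,w_{-k})-w_k(x)$.

(c) Write $U_a=U(h_a,\cdot)$, extended by $+\infty$ outside the set of belief vectors. By the minimax theorem, there is a $\sigma$ with
$$J(h,w)=\min_q\Big[\sum_a\sigma_aU_a(q)-\langle q,w\rangle\Big].$$
Discard the children with $\sigma_a=0$, and let $q^*$ be a minimizer. Then $w$ is a subgradient of $\sum_a\sigma_aU_a$ at $q^*$.

The functions $U_a$ have a common domain, so the subdifferential of their sum is the sum of their subdifferentials [14, Theorem 23.8]. Thus $w=\sum_a\sigma_aw^a$, where $w^a$ is a subgradient of $U_a$ at $q^*$. This means that $J(h_a,w^a)=U_a(q^*)-\langle q^*,w^a\rangle$. Averaging over $a$ gives the claim. ∎

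### 6.3 The early-bet mechanism

The planner keeps the reported history $h$ and the stakes $w$.

- At an opening, she sets the stake given by Lemma 2(a).
- At a closing, the agent reports an outcome $x$, and the principal pays him $w_k(x)$. An invalid report is replaced by a default outcome.
- At a decision, the planner draws $a$ from the distribution in Lemma 2(c). She instructs the agent to choose $a$, and she replaces $w$ by $w^a$.

At the end, the principal reimburses the cost of each reported leaf. An agent whose result differs from that of his reported leaf pays her $\max v-\min v$.

An agent is **truthful** if he follows the instructions and reports his true outcomes.

## 7 Results

**Theorem 3.** *For every project of Section 5, $G(\theta)=U(\theta)$. The early-bet mechanism is budget-balanced, guarantees $0$ to each truthful agent, and guarantees $U(\theta)$ to the principal.*

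If no two windows overlap, nature has no choices. Then $G=V$, as in [4].

The trees can also be private. Let the agents report trees $\hat\theta_i$, including their windows, and run the mechanism for $\hat\theta$. Let the principal also pay each agent the second-price compensation $G(\hat\theta)-G(\hat\theta_{-i})$. Here $\hat\theta_{-i}$ is the reported project with agent $i$ doing nothing.

**Corollary 4.** *For any fixed tree reports of the others, reporting his true tree and then being truthful maximizes the utility that an agent can guarantee.*

**Jump projects.** Agent $i$ has finite sets of states and actions. In state $s_i$, action $a_i$ costs $c_i(s_i,a_i)$ per unit time, and it moves him to a state $y\ne s_i$ at rate $\lambda_i(s_i,a_i,y)$. The team starts from $s^0$, and the results are the states at time 1. Write $c(s,a)=\sum_ic_i(s_i,a_i)$.

Give each agent his own partition of $[0,1]$ into finitely many intervals, called cells, of length at most $\Delta$. At the start of a cell he chooses an action, and he pays its cost for the whole cell. The cell is then the window of a chance node. Its outcome is the destination of his first jump in the cell, or his old state if there is no jump. This defines a project $\theta^\Delta$.

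A **joint rate** for $(s,a)$ is a nonnegative function $\Lambda$ on the state vectors $s'\ne s$ such that
$$\sum_{s':\,s'_i=y}\Lambda(s')=\lambda_i(s_i,a_i,y)\qquad\text{for all }i\text{ and }y\ne s_i .$$
It keeps each agent's rates, but it may move several agents together. For a function $f$ of the state vector, define
$$\Phi f(s)=\max_a\Big\{\sum_i\sum_{y\ne s_i}\lambda_i(s_i,a_i,y)\big[f(y,s_{-i})-f(s)\big]-c(s,a)\Big\},$$
$$\Psi f(s)=\max_a\Big\{\min_\Lambda\sum_{s'}\Lambda(s')\big[f(s')-f(s)\big]-c(s,a)\Big\}.$$
Both maps are Lipschitz. Hence there are unique solutions on $[0,1]$ of
$$-\dot V_t=\Phi V_t,\qquad -\dot G_t=\Psi G_t,\qquad V_1=G_1=v .$$

**Theorem 5.** *For every jump project there is a constant $C$, independent of the partitions, such that*
$$|G(\theta^\Delta)-G_0(s^0)|\le C\sqrt\Delta,\qquad |V(\theta^\Delta)-V_0(s^0)|\le C\sqrt\Delta .$$
*Moreover, $G_t(s)=V_t(s)$ for all $t$ and $s$ if and only if, for all $t$ and $s$, some maximizing action $a$ in $\Phi V_t(s)$ satisfies*
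$$V_t(s')-V_t(s)\ \ge\ \sum_i\big[V_t(s'_i,s_{-i})-V_t(s)\big]\tag{2}$$
*for every $s'$ whose changed coordinates all have positive rate under $a$.*

For example, let each of $n$ agents find one good at rate 1, at no cost. Suppose that the principal gets 1 if any good is found. Then $V_0=1-e^{-n}$, but $G_0=1-e^{-1}$, because the worst joint rate moves all agents together. If she needs all $n$ goods, then (2) holds, and nothing is lost in the limit.

**Projects with fatal risks.** Suppose that every result is success or failure. Let $v=R\ge0$ if all agents succeed, and $v=0$ otherwise. Suppose that each chance node $k$ has two children. One of them, with probability $p_k$, is **fatal**: all leaves below it are failures. Decisions and costs are arbitrary.

Let $m(z)$ be the least expected cost that an agent can achieve from node $z$, disregarding his result. Let $M$ be the sum of $m$ over the roots. Choosing a child $z$ of a decision node $d$ has the **extra cost** $r_d=m(z)-m(d)\ge0$.

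A **plan** $\pi$ chooses in every tree a path from the root to a successful leaf. Define recursively
$$Z_\pi(t)=1-\sum_{k\in\pi:\ t_k<t}p_k\,Z_\pi(o_k).\tag{3}$$
The plan is **admissible** if $Z_\pi(t)>0$ for all $t\le\infty$. Expanding (3) gives Shearer's polynomial,
$$Z_\pi(\infty)=\sum_I(-1)^{|I|}\prod_{k\in I}p_k ,$$
where $I$ runs over the sets of chance nodes of $\pi$ with pairwise disjoint windows.

**Theorem 6.** *For every project with fatal risks,*
$$G(\theta)=-M+\max\Big(0,\ \max_{\pi\text{ admissible}}\Big[R\,Z_\pi(\infty)-\sum_{d\in\pi}r_d\,Z_\pi(t_d)\Big]\Big),\tag{4}$$
*where an empty inner maximum is omitted.*

The **load** of a plan is the largest total risk that closes within one of its windows:
$$\kappa=\max_{k\in\pi}\ \sum_{l\in\pi:\ o_k<t_l\le t_k}p_l .$$

**Corollary 7.** *A plan with load $\kappa\le1/e$ is admissible, and*
$$Z_\pi(\infty)\ge\exp\Big(-\gamma\sum_{k\in\pi}p_k\Big),$$
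*where $\gamma\in[1,e]$ is the least solution of $\gamma=e^{\kappa\gamma}$. For every $\kappa>1/e$, there is a costless project with fatal risks, whose only plan has load $\kappa$, such that $G=0<V$ for all $R>0$.*

### 7.1 Proofs about the optimal mechanism

*Proof of Theorem 3.* **The guarantees.** Consider a truthful agent, with true outcomes $x_k$. Follow the sum of $w_k(x_k)$ over his windows opened so far, freezing each term when its window closes.

At an opening, the stake is determined by the past and $x_k$ is drawn afresh, so the new term has conditional mean 0. At a decision, the planner's lottery preserves the mean of every entry of $w$, even conditionally on the $x_k$. So the sum is a martingale. Its final value is the agent's utility, which therefore has expectation 0.

For the principal, follow $J(h,w)$ minus the stakes already paid. By Lemma 2, this is a submartingale under arbitrary reports. It starts at $U(\theta)$. It ends at the value of $W$ at the reported leaves, minus all stakes. Her utility is at least this final amount, since the penalty covers any change in the results. Hence $G\ge U$.

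**No mechanism does better.** Fix a mechanism and strategies guaranteeing $g_0,\dots,g_n$. Define a *fictitious execution* as follows. Everybody uses these strategies, but outcomes are generated at closings, as in the coupling game, with nature choosing minimizers in (1).

In this execution $U$ is a supermartingale, whatever decisions the players make. Writing $\mathsf E^*$ for expectation in it, we get
$$\sum_{i=0}^n\mathsf E^*u_i\le\mathsf E^*W\le U(\theta).\tag{5}$$

We claim that, for each $i$, a devil against $i$ can reproduce the law of this execution. Against the principal, he simulates all agents.

Against an agent $i$, he simulates the other players, delivers the results of their simulated leaves, and updates the beliefs as nature would. It remains to specify how he generates an outcome when a window $l$ of another agent closes. If $i$ has no open window, the devil draws from $q_l$. If $i$ has an open window $k$ with true outcome $x_k$, he draws $y$ with probability
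$$\frac{q_l(y)\,q^y_k(x_k)}{q_k(x_k)}.\tag{6}$$
These numbers sum to 1 by the constraint in (1).

We check by induction that $x_k$ has conditional law $q_k$, given the messages, decisions and closed outcomes so far. This holds at the opening. Messages and decisions preserve it, because neither $i$, nor the planner, nor the simulated strategies use $x_k$. Under (6), the pair $(y,x_k)$ has conditional law $q_l(y)q_k^y(x_k)$. So $y$ has law $q_l$, and the new conditional law of $x_k$ is $q_k^y$. In particular, the denominator in (6) is almost surely positive.

Thus every closing, including that of $k$, has the same conditional law as in the fictitious execution. This proves the claim. It follows that $g_i\le\mathsf E^*u_i$ for all $i$, and (5) gives $G\le U$. ∎

*Proof of Corollary 4.* Suppose that $i$ reports $\hat\theta_i$ and then guarantees $g$, not counting the compensation. View the mechanism built for $\hat\theta$ as a mechanism for the project $(\theta_i,\hat\theta_{-i})$. It guarantees $G(\hat\theta)$ to the principal and 0 to the other agents. Hence
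$$g+G(\hat\theta)\le G(\theta_i,\hat\theta_{-i}).$$
With the compensation, $i$ therefore guarantees at most $G(\theta_i,\hat\theta_{-i})-G(\hat\theta_{-i})$. Truthfulness attains this bound by Theorem 3. ∎

### 7.2 Proofs about short windows

*Proof of Theorem 5.* By Theorem 3, we may work in the coupling game. All implicit constants depend only on the jump project. We may assume that $\Delta$ is small, and we treat costs as accruing continuously during each cell.

**Upper bound.** Nature runs a jump process in continuous time. Call an agent *pending* if he has already jumped in his current cell. Let $z(t)$ be the state vector with the pending jumps included, and let $a$ be the vector of actions in force.

While nobody is pending, nature uses a joint rate for $(z(t),a)$ that minimizes
$$\sum_{s'}\Lambda(s')\big[G_t(s')-G_t(z(t))\big].$$
It can choose measurably among the finitely many vertices of the polytope of joint rates. While somebody is pending, the agents who are not pending jump independently, with their own rates. A pending agent does not jump again in that cell.

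Each agent has his prescribed constant rates until his first jump in a cell. So the conditional law of his outcome starts at $\mu_k$, is a martingale, and is unchanged by the others' decisions. Therefore this is a strategy allowed by Lemma 1(c).

While nobody is pending, the drift of $G_t(z(t))$ minus the accrued cost is at most $(\dot G_t+\Psi G_t)(z(t))=0$. At other times the drift is $O(1)$. The expected number of jumps is $O(1)$, and each leaves an agent pending for time at most $\Delta$. Hence, whatever the team does,
$$\mathsf EW\le G_0(s^0)+O(\Delta).$$

**Lower bound.** Divide $[0,1]$ into blocks of length $\eta=1/\lceil\Delta^{-1/2}\rceil$. Let $s(t)$ be the state vector determined by the windows closed by time $t$.

At the start $\tau$ of a block, put $s=s(\tau)$ and $f=G_{\tau+\eta}$. The team chooses a maximizer $a$ in $\Psi f(s)$, and agent $i$ uses $a_i$ at all his decisions in the block. Fix any strategy of nature.

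Let $\nu_i$ be the conditional law of $s_i(\tau+\eta)$, given the play up to $\tau$. Let $\nu_i^*$ put mass $\eta\lambda_i(s_i,a_i,y)$ on each $y\ne s_i$, and the remaining mass on $s_i$. We claim that, in total variation,
$$\mathsf E\|\nu_i-\nu_i^*\|=O(\eta^2+\Delta).\tag{7}$$

By Lemma 1(b), the window of $i$ that is open at $\tau$, if there is one, ends in a jump with unconditional probability $O(\Delta)$. His subsequent cells inside the block have total length $\eta-O(\Delta)$. By the same lemma, each of their outcomes has its prescribed law, given all earlier outcomes. Starting from $s_i$, these cells produce a first jump to $y$ with probability $\eta\lambda_i(s_i,a_i,y)+O(\eta^2+\Delta)$. They produce two or more jumps with probability $O(\eta^2)$. This proves (7).

A joint law with marginals $\nu_i$ can be turned into one with marginals $\nu_i^*$ by changing each coordinate $i$ with probability $\|\nu_i-\nu_i^*\|$. Away from $s$, every joint law with marginals $\nu_i^*$ equals $\eta\Lambda$ for some joint rate $\Lambda$. Also, the expected cost in the block is $\eta\,\mathsf Ec(s,a)+O(\eta^2+\Delta)$. Therefore
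$$\begin{aligned}
\mathsf E\big[f(s(\tau+\eta))-\text{cost in the block}\big]
&\ge\mathsf E\big[f(s)+\eta\Psi f(s)\big]-O(\eta^2+\Delta)\\
&\ge\mathsf E\,G_\tau(s)-O(\eta^2+\Delta).
\end{aligned}$$
The second inequality holds because $\dot G_t$ is Lipschitz in $t$. Summing over the $1/\eta$ blocks gives
$$\mathsf EW\ge G_0(s^0)-O(\sqrt\Delta).$$

The estimate for $V$ follows from the same two arguments. In the upper bound, use independent jumps throughout. In the lower bound, the joint law is the product of the $\nu_i$, which gives $\Phi$ in place of $\Psi$ with an error of $O(\eta^2)$ per block.

**The condition for equality.** Let $D(s')$ be the left side of (2) minus its right side. Every joint rate satisfies
$$\sum_{s'}\Lambda(s')\big[V_t(s')-V_t(s)\big]
=\sum_i\sum_{y\ne s_i}\lambda_i(s_i,a_i,y)\big[V_t(y,s_{-i})-V_t(s)\big]+\sum_{s'}\Lambda(s')D(s').$$

The last sum is zero if $\Lambda$ moves only one agent at a time. A joint rate can charge only vectors $s'$ whose changed coordinates have positive rates. Conversely, any such $s'$ can be given a small positive weight, with the remaining weight on single jumps. So the minimum of the last sum is zero if (2) holds for $a$, and negative otherwise.

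Consequently, $\Psi V_t(s)=\Phi V_t(s)$ if and only if some maximizer in $\Phi V_t(s)$ satisfies (2). By uniqueness of solutions, this equality holds for all $t$ and $s$ if and only if $G_t=V_t$ for all $t$. ∎

### 7.3 Proofs about fatal risks

*Proof of Theorem 6.* In the coupling game, follow $m$ at the current node of an agent. While his window $k$ is open, use instead the $q_k$-average of $m$ over its children. This quantity is unchanged at openings, keeps its conditional mean at closings, and increases by the extra cost at his decisions. It ends at his cost. Hence, under all strategies,
$$\mathsf EW+M=R\cdot\mathsf P(\text{all succeed})-\mathsf E(\text{sum of extra costs}).\tag{8}$$
Let $S(t)$ be the probability that no window has closed with a fatal outcome before $t$.

**Lower bound.** The team makes (8) nonnegative by never paying an extra cost.

Now take an admissible plan for which the bracket in (4) is positive, and write $Z=Z_\pi$. The team follows the plan until the first fatal outcome, and it pays no extra cost afterwards. By Lemma 1(b), the probability that $k\in\pi$ is fatal and that no fatal closing precedes $o_k$ equals $p_kS(o_k)$. So, against any strategy of nature,
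$$S(t_k^+)\ge S(t_k)-p_kS(o_k),$$
where $t_k^+$ is the moment just after the closing.

The ratio $\rho=S/Z$ starts at 1, and we claim that it never decreases. If this holds up to $t_k$, then $\rho(o_k)\le\rho(t_k)$. Thus
$$S(t_k^+)\ge\rho(t_k)\big[Z(t_k)-p_kZ(o_k)\big]=\rho(t_k)Z(t_k^+),$$
which proves the claim. Since $r_d\ge0$, the value of (8) is
$$RS(\infty)-\sum_{d\in\pi}r_dS(t_d)\ \ge\ \rho(\infty)\Big[RZ(\infty)-\sum_{d\in\pi}r_dZ(t_d)\Big].$$
As $\rho(\infty)\ge1$, this is at least the bracket.

**Upper bound.** Identify each belief with its probability of the fatal outcome. Suppose that $k$ closes with $q_k<1$, and that no outcome has been fatal so far. For every other open window $l$, nature chooses
$$q_l^{\text{not fatal}}=\min\Big(1,\frac{q_l}{1-q_k}\Big),\qquad
q_l^{\text{fatal}}=\frac{\max(0,\ q_k+q_l-1)}{q_k}.$$
Here $q_k\ge p_k>0$. Both numbers lie in $[0,1]$, and their weighted mean is $q_l$. In all other cases, nature leaves the beliefs unchanged.

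The team has a deterministic best reply. Consider its unique play without fatal outcomes. If this play has probability zero, or ends with some failure, then (8) is at most 0.

Otherwise this play defines a plan $\pi$. No belief reaches 1 along it, since such a belief would stay 1 until its window closes. So each closing $k$ multiplies $S$ by $1-q_k$, and it divides all other open beliefs by $1-q_k$.

The product $S\,q_l$ is therefore constant during the window of $l$. It follows that $S$ drops by exactly $p_lS(o_l)$ at $t_l$. By (3), $S=Z_\pi$, and so $\pi$ is admissible. Extra costs after a fatal outcome are nonnegative, so (8) is at most the bracket in (4) for $\pi$. ∎

*Proof of Corollary 7.* We show by induction that $Z(t_k^+)\ge e^{-\gamma p_k}Z(t_k)>0$. Applying the hypothesis to the closings inside the window of $k$ gives
$$Z(o_k)\le e^{\gamma(\kappa-p_k)}Z(t_k)=\gamma e^{-\gamma p_k}Z(t_k).$$
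Hence
$$\frac{Z(t_k^+)}{Z(t_k)}\ge1-\gamma p_ke^{-\gamma p_k}\ge e^{-\gamma p_k}.$$
Multiplying these inequalities proves the first statement.

Now let $\kappa>1/e$. Choose an integer $b\ge1$ so large that $p=\kappa/(b+1)<1$ and $(b/(b+1))^b<\kappa$. Give agent $j$ a single chance node, with risk $p$ and window $[j-b-\frac12,\ j]$. For $n>b$, the load is $\kappa$.

Let $Z_j$ be the value of $Z$ after the $j$th closing, with $Z_j=1$ for $j\le0$. Then $Z_j=Z_{j-1}-pZ_{j-b-1}$. Suppose that this sequence stays positive forever. Its ratios $z_j=Z_j/Z_{j-1}$ satisfy
$$z_j=1-\frac{p}{z_{j-1}\cdots z_{j-b}}\qquad(j\ge1).$$
By induction they are nonincreasing, and the denominators exceed $p$. So they converge to some $z>0$ with $z^b(1-z)=p$. This is impossible, because
$$z^b(1-z)\le\frac{(b/(b+1))^b}{b+1}<p.$$

Thus the only plan is inadmissible for large $n$. Theorem 6 gives $G=0$, while $V=R(1-p)^n>0$. ∎

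## 8 Observation networks

Exposure may also depend on who works next to whom. Suppose that each agent has one chance node and no decisions. All outcomes $x_i\sim\mu_i$ are drawn at the same moment, and then all agents send one message simultaneously.

Let $H$ be a graph on the agents. In this round, a devil against $i$ may let the message of $j$ depend on $x_i$ only if $i$ and $j$ are adjacent. Afterwards he is unrestricted. Let $G_H$ be the largest sum of guarantees, and let $K_i$ be the set of agents other than $i$ who are not adjacent to him. A set of agents is *stable* if no two of them are adjacent.

We use two known theorems.

- **Shearer** [16, Theorem 1]; see also [17, Lemmas 1 and 11]. Put $Z(B)=\sum_{I\subseteq B\text{ stable}}\prod_{i\in I}(-p_i)$. Consider events with probabilities $p_i$, where event $i$ is independent of the family indexed by $K_i$. The least possible probability that none occurs is $Z(\{1,\dots,n\})$ if $Z(B)>0$ for all $B$. Otherwise it is 0.
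- **Lovász and Chvátal** [11, 3]. A graph is perfect if and only if, for all weights $\ell\ge0$, the largest weight $\alpha(\ell)$ of a stable set equals
$$\alpha^*(\ell)=\max\Big\{\ell\cdot z:\ z\ge0,\ \sum_{i\in Q}z_i\le1\text{ for every clique }Q\Big\}.$$

**Theorem 8.** *$G_H$ is the minimum of $\mathsf E_\nu W$ over all laws $\nu$ under which each $x_i$ has law $\mu_i$ and is independent of $x_{K_i}$. For binary results and zero costs, this has two consequences.*

*(a) Suppose that the principal gets 1 if all agents succeed and 0 otherwise, and that agent $i$ fails with probability $p_i$. Then $G_H=Z(\{1,\dots,n\})$ if all $Z(B)$ are positive, and $G_H=0$ otherwise.*

*(b) Suppose that she gets 1 if some agent succeeds and 0 otherwise. Then $G_H$ is at least the probability that some member of the best stable set succeeds. Equality holds for all success probabilities if and only if $H$ is perfect.*

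*Proof.* The minimum is a feasible linear program in $\nu$; call its value $g$. By duality, there are stakes $w_i(x_i,x_{K_i})$, with $\mu_i$-mean zero for each fixed $x_{K_i}$, such that
$$W(x)-\sum_iw_i(x_i,x_{K_i})\ge g\qquad\text{for all }x .$$
Use these stakes, with reimbursements and penalties as in Section 6.3. They guarantee $g$ to the principal and 0 to every agent.

Conversely, fix any mechanism, any strategies, and a feasible $\nu$. A devil against $i$ draws fictitious outcomes $x_{K_i}$ in advance. He draws those of the neighbours from their conditional law given $(x_i,x_{K_i})$. He then simulates the other players on these outcomes. Against the principal, he draws all of $x$. The execution has the same law for every $i$, so the guarantees add up to at most $\mathsf E_\nu W$.

Part (a) now follows from Shearer's theorem.

In (b), the outcomes in a stable set are mutually independent under every feasible $\nu$. This gives the lower bound.

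Suppose that $H$ is perfect, and write the success probabilities as $1-e^{-\ell_i}$. The lower bound is then $1-e^{-\alpha(\ell)}$. By duality, there are weights $\beta_Q\ge0$ on the cliques, with total at most $\alpha(\ell)$, such that $\sum_{Q\ni i}\beta_Q\ge\ell_i$. Moving weight to subcliques makes all of these equalities.

Activate the cliques independently, with probabilities $1-e^{-\beta_Q}$. Let an agent succeed if he belongs to an active clique. This law is feasible, and somebody succeeds with probability at most $1-e^{-\alpha(\ell)}$.

If $H$ is not perfect, then $\alpha^*(\ell)>\alpha(\ell)$ for some $\ell$, which can be taken positive by continuity. Let $z$ attain $\alpha^*(\ell)$, and use the success probabilities $\varepsilon\ell_i$. The set $Y$ of successful agents satisfies
$$\mathbf 1_{Y\ne\emptyset}\ \ge\ \sum_{i\in Y}z_i-n\cdot\#\{\text{nonadjacent pairs in }Y\}.$$
Taking expectations gives $G_H\ge\varepsilon\alpha^*(\ell)-O(\varepsilon^2)$. For small $\varepsilon$ this exceeds $\varepsilon\alpha(\ell)$, which bounds the success probability of every stable set. ∎

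## 9 Limitations

Our upper bounds concern guarantees against a devil who can deliver any result. They do not exclude an efficient Nash equilibrium, or larger guarantees against teammates whose capabilities can be verified.

We allow one open window per agent, and we do not treat the intermediate consequences of the full model of [4]. The optimal mechanism uses a trusted lottery. We make no claim about the complexity of computing its stakes.

## References

[1] S. Athey and I. Segal. An efficient dynamic mechanism. *Econometrica* 81 (2013).

[2] R. Aumann and M. Maschler. *Repeated Games with Incomplete Information.* MIT Press, 1995.

[3] V. Chvátal. On certain polytopes associated with graphs. *J. Combin. Theory B* 18 (1975).

[4] E. Csóka. Efficient teamwork. arXiv:cs/0602009.

[5] E. Csóka. A robust efficient dynamic mechanism. arXiv:2110.15219.

[6] E. Csóka. From the social choice problem to a collusion-proof tendering mechanism for dynamic stochastic projects. arXiv:2608.28722.

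[7] E. Csóka, H. Liu, A. Rodivilov and A. Teytelboym. A collusion-proof efficient dynamic mechanism. Working paper, 2024.

[8] B. De Meyer. Repeated games, duality and the central limit theorem. *Math. Oper. Res.* 21 (1996).

[9] P. Legros and H. Matsushima. Efficiency in partnerships. *J. Econ. Theory* 55 (1991).

[10] T. Liggett, R. Schonmann and A. Stacey. Domination by product measures. *Ann. Probab.* 25 (1997).

[11] L. Lovász. Normal hypergraphs and the perfect graph conjecture. *Discrete Math.* 2 (1972).

[12] W. Pegden. The Lefthanded Local Lemma characterizes chordal dependency graphs. arXiv:1204.5922.

[13] D. Rahman and I. Obara. Mediated partnerships. *Econometrica* 78 (2010).

[14] R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

[15] A. Scott and A. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.* 118 (2005).

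[16] J. Shearer. On a problem of Spencer. *Combinatorica* 5 (1985).

[17] C. Temmel. Shearer's measure and stochastic domination of product measures. arXiv:1105.1683.
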